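# A Canonical Preference Over Runtime Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The axioms of Graham, Leyton-Brown and Roughgarden imply that algorithms should be ranked by expected utility, but they leave the utility function open. A competition organizer or solver developer must still fix one, on behalf of users whose utility functions are unknown and different. We show that this problem has a unique minimax answer when algorithms can share a processor. The regret of a preference is the most welfare that its favourite algorithm can lose to a rival, when the favourite runs on a machine $c$ times faster. Every transitive preference that respects stochastic dominance has regret at least $\rho(c)$, where $\rho$ solves $H(\rho)=\rho\ln c$ and $H$ is binary entropy. Geometric mean runtime attains this bound for all $c$ at once, and up to tie-breaking it is the only preference that does. The characterization assumes no completeness, continuity or independence axiom. In contrast, average runtime and penalized average runtime have regret 1 at every speedup. Finally, we show how to build a portfolio with asymptotically optimal regret from capped runs in polynomial time.

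## 1. Introduction

Suppose that many users send us instances of a computational problem, and that we must give all of them the same solver. Each user has a utility function over runtime. Some need an answer within milliseconds and some can wait a week, but we do not know who is who. We can measure the runtime distribution of any candidate on the pooled instances. What score should we optimize?

**Example 1.1 (Motivation).** On half of the instances, algorithm $A$ takes one second and algorithm $B$ takes one millisecond. On the other half, $A$ takes one day and $B$ takes 1000 days. We may divide the processor between them in any fixed proportion. Minimizing average runtime gives the whole processor to $A$. Maximizing average inverse runtime gives it all to $B$. Either way, half of the users wait 1000 times longer than necessary. Minimizing geometric mean runtime divides the processor evenly, and nobody waits more than twice as long as necessary.

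Graham et al. (2023a) laid the foundations for such choices. They showed that six axioms force a decision-maker to maximize the expectation of a bounded, nonincreasing utility function. They also showed that different utility functions produce different winners, and proposed maximum entropy as a way of selecting one. Later work optimizes a given utility function with provable guarantees (Graham et al., 2023b; Graham & Leyton-Brown, 2025). When that function is unknown, one can test sensitivity after the fact (Graham et al., 2025) or postpone the choice by keeping all undominated algorithms (Wurth et al., 2026). None of these approaches identifies a score that protects users whose preferences differ from it.

We identify such a score and prove that it is the only optimal one. We use one feature of computation: two algorithms can be run side by side as a portfolio (Huberman et al., 1997; Gomes & Selman, 2001). We measure the quality of a choice by resource augmentation (Kalyanasundaram & Pruhs, 2000), asking how much regret remains after the machine is sped up.

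The geometric mean has a long history in benchmarking. Fleming & Wallace (1986) justify it by invariance to normalization, a shifted version is standard in integer programming (Achterberg, 2007), and Graham et al. (2025) adopt a clipped logarithmic utility in their experiments. These works give no guarantee about other utility functions. The doubling construction of Russell & Zilberstein (1991) serves every captime at a fourfold speedup, but only when the captime is independent of the instance. This fails when different users bring different instances.

The closest mathematical precedents lie elsewhere. Log-optimal investment is rarely beaten by a large factor (Kelly, 1956; Bell & Cover, 1980), and maximizing Nash welfare protects groups of voters (Fain et al., 2016). Our upper bound is a short adaptation of that argument to portfolios, whose speed is a maximum of component speeds rather than a sum. In fair division, Nash welfare is also the only welfarist rule that guarantees envy-freeness up to one good (Yuen & Suksompong, 2023). Our main contributions are an exactly matching lower bound for every preference over runtime distributions, and two uniqueness theorems.

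In Section 2 we define regret and state the characterization. In Section 3 we work through its consequences, extend the guarantee to capped runs, and show that the logarithm remains the only optimal utility function when processor shares can change over time. In Section 4 we build portfolios from samples. In Section 5 we determine what happens under other scoring functions.

## 2. The Regret of a Preference

Let $x$ be an instance drawn from a distribution $\mathcal I$. We regard any random seeds, and the identity of the user, as part of $x$. An algorithm $A$ is a measurable runtime function $t_A(x)$, with CDF $F_A$. Except in Sections 3.2 and 4, each algorithm's runtimes lie in some compact subinterval of $(0,\infty)$.

For $\epsilon\in[0,1]$, the *portfolio* $A\oplus_\epsilon B$ gives a share $\epsilon$ of the processor to $B$ and the rest to $A$. Its runtime is
$$\min\{t_A/(1-\epsilon),\;t_B/\epsilon\}.$$
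A *design space* is any set of algorithms that is closed under this operation.

A preference is a relation $\succeq$ on runtime distributions. We write $A\succ B$ if $A\succeq B$ and not $B\succeq A$. We impose only two axioms, both of which follow from those of Graham et al. (2023a).

**Axiom 2.1 (Transitivity).** If $A\succeq B$ and $B\succeq C$, then $A\succeq C$.

**Axiom 2.2 (Dominance).** If $F_A(t)\ge F_B(t)$ for all $t$, then $A\succeq B$.

An algorithm is *best* in a design space if no member of the space is strictly preferred to it.

Suppose the owner of instance $x$ has a nonincreasing utility function $u_x$ with values in $[0,1]$. If we choose $A$ and run it on a machine $c$ times faster, then the welfare lost to a rival $B$ is
$$\mathbb E\big[u_x(t_B(x))-u_x(t_A(x)/c)\big].$$
This is at most $\Pr(t_A>c\,t_B)$. Equality holds for the step utilities $u_x(t)=\mathbf 1\{t<t_A(x)/c\}$. The worst case over users therefore takes a simple form.

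**Definition 2.3.** For $c>1$, the *regret* $R_\succeq(c)$ is the supremum of $\Pr(t_A>c\,t_B)$ over all instance distributions, all design spaces, all best algorithms $A$, and all rivals $B$ in the same space.

Write $\mathrm{GM}(A)=\exp\mathbb E[\ln t_A]$ and $H(q)=-q\ln q-(1-q)\ln(1-q)$.

**Definition 2.4.** For $q\in(0,1]$ let $c_q=e^{H(q)/q}$. This decreases continuously and strictly from $\infty$ to $1$. Let $\rho$ be its inverse, so that $\rho(c_q)=q$.

For instance, $\rho(4)=1/2$, $\rho(10)\approx0.24$ and $\rho(100)\approx0.027$. Since $e(1-q)<qc_q<e$, we have
$$\frac{e}{c+e}<\rho(c)<\frac ec .$$

**Theorem 2.5.** *If $\succeq$ follows Axioms 2.1 and 2.2, then $R_\succeq(c)\ge\rho(c)$ for every $c>1$. Equality holds for every $c>1$ if and only if, for all runtime distributions $A$ and $B$,*
$$\mathrm{GM}(A)<\mathrm{GM}(B)\implies A\succ B .$$

All proofs appear in Appendix A. The theorem derives both the expected-utility form and the utility function $-\ln t$ from the requirement of minimum regret. Only the treatment of ties is left free.

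The optimality of the geometric mean does not depend on our particular definition of regret. To see this, consider the whole distribution of the *slowdown* $Z=t_A/t_B$.

We will also allow shares to change over time, as in Sayag et al. (2006). A *schedule* of algorithms $X$ and $Y$ devotes $a(t)$ of the first $t$ seconds to $Y$ and the rest to $X$, where $a(0)=0$ and both $a(t)$ and $t-a(t)$ are nondecreasing. It stops when either algorithm finishes. Write $\ln^+z=\max\{0,\ln z\}$.

**Theorem 2.6.**

*(a) If $A$ minimizes $\mathrm{GM}$ in a design space containing $B$, then $Z=t_A/t_B$ satisfies*
$$\mathbb E[\ln^+(yZ)]\le\ln(1+y)\qquad\text{for all }y>0.\tag{1}$$
*Consequently $\mathbb E[\ln Z\mid E]\le\ln c_q$ for every event $E$ of probability $q>0$, and $\Pr(Z\ge c)\le\rho(c)$.*

*(b) Conversely, let $Z$ be any random variable with $\ln Z$ bounded that satisfies (1), and let $\eta>0$. There are algorithms $X$ and $Y$ such that $X$ stochastically dominates every schedule of $X$ and $Y$, and the law of $t_X/t_Y$ is within total variation distance $\eta$ of the law of $Z$.*

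A standard logistic variable $\Lambda$ has $\mathbb E[(\Lambda+\ln y)^+]=\ln(1+y)$. So (1) says that $\ln Z$ lies below $\Lambda$ in the increasing convex order. By part (b), any slowdown distribution that can occur under the geometric mean can be forced, to any accuracy, on every other preference.

The idea behind part (b) is to spread runtimes uniformly over many orders of magnitude. The number of instances solved by any deadline then responds to a change of shares exactly as the mean log runtime does.

The idea behind uniqueness is that a preference with minimum regret must accept certain trades, which speed up some instances and slow down others. In the limit, none of these trades lowers the geometric mean. We show that they can be chained to connect any two distributions with different geometric means.

## 3. Using the Geometric Mean in Practice

### 3.1. The Case of Unknown Users

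In the next three examples $A$ minimizes $\mathrm{GM}$, and $B$ is any rival, possibly designed with full knowledge of the users.

**Example 3.1 (A minority of users).** Suppose one application contributes a fraction $q$ of the benchmark. By Theorem 2.6(a), the geometric mean runtime of $A$ on that application is at most $c_q<e/q$ times that of $B$. This holds for all groups of instances at once, and we need not know the groups.

**Example 3.2 (No speedup).** Suppose each doubling of runtime costs a user at most $\lambda$, in the sense that $u_x(t)-u_x(rt)\le\lambda\log_2r$ for $r\ge1$. Taking $y=1$ in (1) gives
$$\mathbb E[u_x(t_B)-u_x(t_A)]\le\lambda .$$
For the log-normal utility functions of Graham et al. (2023a) we can take $\lambda=\ln2/(\sigma\sqrt{2\pi})$, however much the users' median captimes differ.

**Example 3.3 (An unrepresentative benchmark).** For $0<\theta<1$ we have $e^{\theta s}=\theta^2\int e^{\theta a}(s-a)^+\,da$. Hence (1) gives $\mathbb E[Z^\theta]\le\mathbb E[e^{\theta\Lambda}]=\pi\theta/\sin\pi\theta$. If real instances follow a distribution $\mathcal J$, the variational formula for relative entropy gives
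$$\mathbb E_{\mathcal J}[\ln Z]\le\frac1\theta\Big(\mathrm{KL}(\mathcal J\,\|\,\mathcal I)+\ln\frac{\pi\theta}{\sin\pi\theta}\Big).$$

### 3.2. The Case of Capped Runs

Real runs may never finish, and real optimizers are inexact. The guarantee survives both. Here we allow runtimes in $(0,\infty]$.

**Theorem 3.4.** *Let $f$ be positive and nondecreasing, with $f(rt)\le rf(t)$ for $r\ge1$. Suppose $\ln f(t_A)$ is integrable for each algorithm in a design space. If $A$ minimizes $\mathbb E[\ln f(t_A)]$ to within $\gamma$, then for every rival $B$ the ratio $Z=f(t_A)/f(t_B)$ satisfies*
$$\mathbb E[\ln^+(yZ)]\le\ln(1+y)+\gamma\qquad\text{for all }y>0 .$$
*Thus $\Pr(Z\ge c)\le e/c+\gamma$. If $\gamma=0$, all conclusions of Theorem 2.6(a) hold for $Z$.*

The choice $f(t)=\min\{t,\kappa\}+s$ gives the shifted geometric mean used in integer programming. Another choice fits the framework of Graham et al. (2023a).

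**Example 3.5 (Log-uniform captime).** Let $f$ clip runtimes to $[\kappa_0,\kappa_1]$. Minimizing $\mathbb E[\ln f(t)]$ is the same as maximizing the probability of finishing before a captime that is log-uniform on this interval.

Suppose $\kappa_0\le\kappa_1/c$, and that each user's utility is constant below $\kappa_0$ and constant above $\kappa_1/c$. If $u_x(t_B)>u_x(t_A/c)$, then $\max\{t_B,\kappa_0\}\le\min\{t_A,\kappa_1\}/c$, so $Z\ge c$. An optimal algorithm therefore loses at most $\rho(c)$ welfare. The instances of Theorem 2.6(b) can be rescaled to fit any sufficiently wide interval, so this is best possible as $\kappa_1/\kappa_0\to\infty$.

This justifies the utility function that Graham et al. (2025) chose on practical grounds. If all we know is a range of captimes, maximum entropy recommends the uniform distribution, while our guarantee calls for the log-uniform one.

### 3.3. The Case of Time-Varying Schedules

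In Example 1.1 we could have run $B$ for a millisecond and then switched to $A$. One might hope that other utility functions become optimal once all schedules are available. The upper and lower bounds of Theorem 2.6 already cover this case. Among utility functions, uniqueness survives as well.

**Theorem 3.6.** *Let $u:(0,\infty)\to\mathbb R$ be nonincreasing. Suppose that whenever running $X$ alone maximizes expected utility among all schedules of $X$ and $Y$, we have $\Pr(t_X>c\,t_Y)\le\rho(c)$ for all $c>1$. Then $u(t)=a_0-a_1\ln t$ for some $a_0$ and some $a_1>0$.*

## 4. Building Portfolios from Samples

Suppose we have $n\ge2$ solvers with runtimes $t_1,\dots,t_n\in(0,\infty]$. A probability vector $w$ defines a portfolio with runtime $t_w=\min_it_i/w_i$. Minimizing its geometric mean is NP-hard: when all runtimes are $1$ or $\infty$, this is minimum-entropy set cover (Halperin & Karp, 2005). However, a local optimum already has nearly optimal regret. Like Hydra (Xu et al., 2010), our procedure repeatedly rewards a solver for its marginal contribution.

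Draw $m$ instances and run every solver on each with captime $\kappa$. Write $\hat{\mathbb E}$ for the sample average, and let $Z_i=\min\{t_w,\kappa\}/\min\{t_i,\kappa\}$, which can be computed from the capped runs.

1. Start with $w=(1/n,\dots,1/n)$.
2. While some solver $i$ and some $y\in\{1/m,2/m,\dots,1\}$ satisfy $\hat{\mathbb E}[\ln^+(yZ_i)]>y+\gamma/(2n)$, add $y$ to $w_i$ and divide $w$ by $1+y$.

**Theorem 4.1.** *The procedure stops after at most $2n\ln n/\gamma$ updates. With $m=O\big((n\log n+\log(1/\delta))/\gamma^2\big)$ instances, with probability at least $1-\delta$ its output satisfies*
$$\Pr\big(\min\{t_w,\kappa\}>c\,t_{w'}\big)\le\frac ec+\gamma$$
*for all portfolios $w'$ and all $c>1$ simultaneously.*

The left side bounds the welfare lost by users whose utility is zero from time $\kappa/c$ onward. The leading term is optimal, since $c\rho(c)\to e$. The number of instances depends neither on $\kappa$ nor on the range of runtimes.

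## 5. The Effect of Other Scoring Functions

Theorem 2.5 leaves open whether familiar scores come close to the optimum. They do not.

**Theorem 5.1.** *Let $\succeq$ rank algorithms by the expectation of a nonincreasing $u:(0,\infty)\to\mathbb R$. If for some $r>1$ the differences $u(t)-u(rt)$ lie between two positive constants, then $R_\succeq(c)\to0$ as $c\to\infty$. Otherwise $R_\succeq(c)=1$ for every $c$.*

So any nontrivial guarantee requires a utility function that is logarithmic up to bounded distortion. Every power of runtime has regret 1. So does every bounded utility function, which explains why Example 3.5 must restrict the range of captimes.

For the most common scores, schedules do not help either. Penalized average runtime (PAR) charges $t$ for a run of length $t<\kappa$, and a fixed penalty of at least $\kappa$ otherwise.

**Theorem 5.2.** *Consider average runtime, or PAR with any captime and penalty. For all $c>1$ and $\eta\in(0,1)$ there are $X$ and $Y$ such that $X$ is optimal among all schedules of $X$ and $Y$, and yet $\Pr(t_X>c\,t_Y)=1-\eta$.*

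Our lower bound concerns choices made from runtime distributions. A randomized rule that examines individual instances can do better by a constant factor, by the stable-lottery argument of Cheng et al. (2020). Fix an integer $c$ and finitely many rivals. Against any distribution over rivals, draw $c$ of them independently and give them equal shares. A further draw beats this portfolio by more than a factor $c$ only if it is strictly the fastest of all $c+1$. By the minimax theorem, some lottery over portfolios has regret at most $1/(c+1)$ against each rival. That lottery depends on $c$, and it may be stochastically dominated.

## 6. Conclusion

Expected utility theory describes the preferences that a single user may hold. We have shown that someone choosing on behalf of unknown users has much less freedom. Once algorithms can share a processor, the geometric mean minimizes worst-case regret at every speedup, and it is the only preference over runtime distributions that does. Its guarantee extends to capped runs and approximate optimization, and can be achieved asymptotically by a simple procedure on sampled instances.

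## A. Proofs of Theorems

Throughout, let
$$D_\epsilon(z)=\ln\max\{1-\epsilon,\ \epsilon z\},$$
so that $X\oplus_\epsilon Y$ has log runtime $\ln t_X-D_\epsilon(t_X/t_Y)$.

Let $\mathcal D(X,Y)$ consist of the algorithms with runtime $\min\{t_X/\alpha,t_Y/\beta\}$, where $\alpha,\beta\ge0$ and $0<\alpha+\beta\le1$. This is a design space. Each member is at least as slow on every instance as the portfolio $X\oplus_\beta Y$. By the two axioms, if $X$ is not best in $\mathcal D(X,Y)$, then $X\oplus_\epsilon Y\succ X$ for some $\epsilon$.

### A.1. The Upper Bound

**Proof of Theorems 3.4 and 2.6(a).** Let $\epsilon=y/(1+y)$. By the assumptions on $f$,
$$f(t_{A\oplus_\epsilon B})\le\min\Big\{\frac{f(t_A)}{1-\epsilon},\frac{f(t_B)}{\epsilon}\Big\}=\frac{(1+y)f(t_A)}{\max\{1,yZ\}}.$$
Take logarithms and expectations. Since the portfolio cannot improve on $A$ by more than $\gamma$, we get $\mathbb E[\ln^+(yZ)]\le\ln(1+y)+\gamma$. Setting $y=e/c$ gives $\Pr(Z\ge c)\le e/c+\gamma$.

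Now let $\gamma=0$ and $\Pr(E)=q>0$. Then
$$\mathbb E[\mathbf 1_E\ln Z]\le\ln(1+y)-q\ln y .$$
The right side equals $H(q)$ at $y=q/(1-q)$; for $q=1$, let $y\to\infty$. Hence $\mathbb E[\ln Z\mid E]\le\ln c_q$. If $E=\{Z\ge c\}$ has positive probability $q$, this gives $c\le c_q$, and so $q\le\rho(c)$. Theorem 2.6(a) is the case $f(t)=t$. ∎

### A.2. The Lower Bound

Fix $M\ge1$ and let $b=M+1$. An instance will be a pair $(s,z)\in\mathbb R\times[e^{-M},e^M]$, with $t_X=e^s$ and $t_Y=e^s/z$. For such $z$, the function $D_\epsilon(z)$ is Lipschitz in $\epsilon$ and satisfies $|D_\epsilon(z)|\le b$.

A *population* is a measure $\nu$ on these pairs that is finite on bounded sets. Define
$$\Phi_\nu(r,\epsilon)=\int\big(\mathbf 1\{s\le r+D_\epsilon(z)\}-\mathbf 1\{s\le r\}\big)\,d\nu(s,z).$$
The integrand vanishes unless $|s-r|\le b$.

For a schedule $S$, let $\epsilon(r)=a(e^r)/e^r$. The schedule solves $(s,z)$ by time $e^r$ exactly when $s\le r+D_{\epsilon(r)}(z)$. So if $\nu$ has finite total mass $|\nu|$ and we use $\nu/|\nu|$ as the instance distribution, then
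$$F_S(e^r)-F_X(e^r)=\Phi_\nu(r,\epsilon(r))/|\nu|.\tag{2}$$

The first lemma lets us make any population compactly supported.

**Lemma A.1.** *Let $m_L=\nu\{\,\big||s|-L\big|\le2b\,\}$. We can restrict $\nu$ to $|s|\le L$ and add a compactly supported measure of mass $O_M(m_L)$ so that the result $\nu'$ satisfies, for all $\epsilon$,*
$$\Phi_{\nu'}(r,\epsilon)\le\Phi_\nu(r,\epsilon)\ \text{ if }|r|\le L-b,\qquad\Phi_{\nu'}(r,\epsilon)\le0\ \text{ otherwise.}$$

*Proof.* Let $d=-\ln(1-e^{-M})\in(0,1)$. Add instances with $z=e^{-M}$, at density $m_L/d$ on the set $\big||s|-L\big|\le b+1$. Their mass is at most $4(b+1)m_L/d$. They have $D_\epsilon\le0$, so they never contribute positively. This settles the cases $|r|\le L-b$ and $|r|>L+b$.

Suppose $\big||r|-L\big|\le b$. If $\epsilon\le e^{-M}$, then $D_\epsilon\le0$ on all instances. Otherwise the added instances have $D_\epsilon\le-d$, so those with $s\in(r-d,r]$ contribute $-m_L$. The original instances contribute at most $m_L$. ∎

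**Proof of Theorem 2.6(b).** Choose $M\ge1$ with $|\ln Z|\le M$. Let $\nu$ be the product of Lebesgue measure and the law of $Z$. Then $\Phi_\nu(r,\epsilon)=\mathbb E[D_\epsilon(Z)]$.

For $y=\epsilon/(1-\epsilon)$ we have $D_\epsilon(Z)=\ln^+(yZ)-\ln(1+y)$. So (1), with continuity at $\epsilon=1$, gives $\Phi_\nu\le0$. By Lemma A.1, $\Phi_{\nu'}\le0$ everywhere, and by (2), $X$ dominates every schedule.

The restricted population has mass $2L$ and slowdown law $Z$. The added mass is bounded independently of $L$, since $m_L\le8b$. Taking $L$ large completes the proof. ∎

The next lemma describes the extremal slowdown distribution. For $q\in(0,1)$, fix
$$M_q>\max\{1,\ \ln c_q,\ H(q)/(1-q)\},$$
and set $z_q=e^{-M_q}$. Note that $1/c_q<q$.

**Lemma A.2.** *Let $\varphi_q(\epsilon)=qD_\epsilon(c_q)+(1-q)D_\epsilon(z_q)$. Then $\varphi_q\le0$ on $[0,1]$, with equality exactly at $0$ and $q$. We have $D_q(c_q)=\ln(qc_q)$ and $D_q(z_q)=\ln(1-q)$. For some $k>0$, we have $\varphi_q(\epsilon)\le-k(\epsilon-q)^2$ on $[1/c_q,1]$.*

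*Proof.* The function $\varphi_q$ is the maximum of the three expressions
$$\ln(1-\epsilon),\qquad q\ln\frac\epsilon q+(1-q)\ln\frac{1-\epsilon}{1-q},\qquad\ln\epsilon+H(q)-(1-q)M_q .$$
It equals them in turn on three consecutive intervals, with breakpoints $1/(1+c_q)$ and $1/(1+z_q)$. The first is negative except at $0$. The second vanishes at $q$ and is at most $-2(\epsilon-q)^2$, by Pinsker's inequality. The third is bounded above by a negative constant. In particular $q$ lies in the middle interval, and all the claims follow. ∎

### A.3. The Characterization

**Proof of Theorem 2.5.** Fix $c>1$ and $0<q<\rho(c)$, so that $c_q>c$. Let $Z$ equal $c_q$ with probability $q$ and $z_q$ otherwise. By Lemma A.2, $Z$ satisfies (1). Theorem 2.6(b) gives $X$ and $Y$ with $\Pr(t_X>c\,t_Y)\ge q-\eta$, and $X$ is best in $\mathcal D(X,Y)$ by Dominance. Hence $R_\succeq(c)\ge\rho(c)$.

If a smaller geometric mean is always strictly preferred, then every best algorithm minimizes $\mathrm{GM}$. Theorem 2.6(a) then gives $R_\succeq=\rho$.

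For the converse, assume $R_\succeq=\rho$. Let instances be uniform on $(0,1)$. Identify each algorithm with its log runtime, a bounded function on $(0,1)$.

*Step 1: trades that must be accepted.* Let $\xi$ be an algorithm, let $E$ have probability $q\in(0,1)$, and let $c'>c_q$. Consider the rival $\xi-\ln Z$, where $Z=c'$ on $E$ and $Z=z_q$ elsewhere. For $c\in(c_q,c')$ we have $\Pr(Z>c)=q>\rho(c)$, so $\xi$ is not best in the design space that the two generate. Therefore
$$\xi-D_\epsilon(Z)\succ\xi\quad\text{for some }\epsilon\in[1/c',1].\tag{3}$$
Smaller values of $\epsilon$ are excluded by Dominance, since they make no instance faster.

Similarly, for a constant $a>0$, the algorithm $\xi+a$ is not best in $\mathcal D(\xi+a,\xi)$, because $\rho(c)<1$ for all $c>1$. Since $\xi$ dominates every member of that space,
$$\xi\succ\xi+a.\tag{4}$$

*Step 2: reduction to finitely many dimensions.* Let $\mathrm{GM}(A)<\mathrm{GM}(B)$, and let $\zeta$ and $\xi$ be the logarithms of the quantile functions of $A$ and $B$. We must show that $\zeta\succ\xi$.

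Divide $(0,1)$ into $N$ equal cells, where $N$ is a multiple of $6$. Regard each $v\in\mathbb R^N$ as a step function, with mean $\bar v$. Let
$$U=\text{the closure of }\{v\in\mathbb R^N:\zeta+v\succeq\xi\}.$$
Let $v^0_i$ be the infimum of $\xi$ minus the supremum of $\zeta$ on cell $i$. Then $v^0\in U$ by Dominance. Both functions are bounded and monotone, so $\bar v^0\to\mathbb E[\xi-\zeta]>0$ as $N\to\infty$. Fix $N$ with $\bar v^0>0$.

It suffices to find a vector in $U$ whose coordinates are all positive. In that case some $v$ with $\min_iv_i=a>0$ has $\zeta+v\succeq\xi$, and (4) gives
$$\zeta\succ\zeta+a\succeq\zeta+v\succeq\xi .$$
So suppose, for a contradiction, that $\min_iv_i\le0$ for every $v\in U$.

*Step 3: moves within $U$.* Let $E$ be a nonempty proper set of cells, and let $q=|E|/N$. Let $Z_E$ equal $c_q$ on $E$ and $z_q$ elsewhere. For every $v\in U$,
$$v-D_\epsilon(Z_E)\in U\quad\text{for some }\epsilon\in[1/c_q,1].\tag{5}$$
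To see this, take $v^j\to v$ with $\zeta+v^j\succeq\xi$. Apply (3) to $\zeta+v^j$ with $c'_j\downarrow c_q$, use Transitivity, and pass to a subsequence along which the shares $\epsilon_j$ converge.

We do not control $\epsilon$ in (5). However, the move changes the mean by $-\varphi_q(\epsilon)$. By Lemma A.2 the mean never decreases, and it stays the same only if $\epsilon=q$. In that case the move adds the vector
$$\Delta_q\,(q\mathbf 1-\mathbf 1_E),\qquad\text{where }\Delta_q=-\frac{\ln(1-q)}{q}.\tag{6}$$

*Step 4: the mean has a maximum on $U$.* Let $q=1/N$, and let $E$ be a cell with the largest coordinate. Move (5) lowers that coordinate, relative to all the others, by $D_\epsilon(c_q)-D_\epsilon(z_q)$. This quantity is continuous and positive on $[1/c_q,1]$, so it lies in some interval $[d_0,W]$ with $d_0>0$.

While $\max_iv_i-\min_iv_i>W$, the move therefore reduces the nonnegative quantity $\sum_i(v_i-\min_jv_j)$ by at least $d_0$. After finitely many moves we reach a vector in $U$ whose coordinates differ by at most $W$ and whose mean is at least the original one.

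The vectors in $U$ that have nonnegative mean and coordinates differing by at most $W$ form a closed subset of $[-W,W]^N$, because $\min_iv_i\le0$. Hence the mean attains a maximum $m^*\ge\bar v^0>0$ on $U$.

*Step 5: the maximizers fill a hyperplane.* Let $U^*=\{v\in U:\bar v=m^*\}$. This set is closed and nonempty. Starting from $U^*$, move (5) cannot increase the mean. So $U^*$ is invariant under adding any vector (6).

For fixed $q$, these vectors sum to zero over all $E$ of size $qN$, so $U^*$ is also invariant under subtracting them. Comparing two sets $E$ that differ by exchanging cells $i$ and $j$ shows that $U^*$ is invariant under $\pm\Delta_q(e_i-e_j)$, where $e_i$ is the $i$th unit vector.

Now $\Delta_{1/2}=2\ln2$ and $\Delta_{2/3}=\frac32\ln3$ have an irrational ratio, so their integer combinations are dense in $\mathbb R$. Since $U^*$ is closed, it is invariant under every real multiple of $e_i-e_j$. It is therefore the whole hyperplane $\bar v=m^*$. This hyperplane contains the positive vector $m^*\mathbf 1$, a contradiction. ∎

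### A.4. Uniqueness with Time-Varying Schedules

We will perturb the population used for the lower bound. A local perturbation gains only a small amount of mass, so we first need a population that loses almost nothing at its ends. Fix $q\in(0,1)$ and $M=M_q$. Call an instance *fast* if $z=c_q$ and *slow* if $z=z_q$.

Fix a positive $C^2$ function $\omega$ that equals $1$ on $[-1,1]$ and equals $e^{-|s|}$ for $|s|\ge2$. The ratios $\omega'/\omega$ and $\omega''/\omega$ are bounded.

**Lemma A.3.** *There are constants $\sigma$ and $C>0$ such that the following holds for all small $\eta>0$. If $\nu$ has slow density $(1-q)\,\omega(\eta s)$ and fast density $q(1-C\eta^2)\,\omega(\eta(s-\sigma))$, then $\Phi_\nu\le0$ everywhere.*

*Proof.* If $\epsilon\le1/c_q$, then $D_\epsilon\le0$ on all instances. So let $\epsilon\ge1/c_q$, and write $g=\ln(\epsilon c_q)\ge0$ and $g_0=D_\epsilon(z_q)$. Then
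$$\Phi_\nu(r,\epsilon)=(1-q)\int_0^{g_0}\omega(\eta(r+s))\,ds+q(1-C\eta^2)\int_0^g\omega(\eta(r+s-\sigma))\,ds .$$
Let $\chi(\epsilon)=(1-q)g_0^2/2+q(g^2/2-\sigma g)$. Since $g>0$ at $\epsilon=q$, we can choose $\sigma$ so that $\chi(q)=0$. Then $\chi(\epsilon)=O(|\epsilon-q|)$.

For small $\eta$, the second integral is at least $g\,\omega(\eta r)/2$. Taylor expansion around $\eta r$ therefore gives
$$\frac{\Phi_\nu(r,\epsilon)}{\omega(\eta r)}\le\varphi_q(\epsilon)+\eta\,\frac{\omega'(\eta r)}{\omega(\eta r)}\,\chi(\epsilon)+O(\eta^2)-\frac{Cq\eta^2g}{2},$$
where the implied constant does not depend on $r$, $\epsilon$ or $C$. By Lemma A.2 and completing the square, this is at most
$$-\frac k2(\epsilon-q)^2+K_0\eta^2-\frac{Cq\eta^2}{2}\ln(\epsilon c_q)$$
for a constant $K_0$ independent of $C$.

Let $\epsilon_2$ be the midpoint of $1/c_q$ and $q$. Choose $C$ so that the last term outweighs $K_0\eta^2$ for all $\epsilon\ge\epsilon_2$. For $\epsilon\le\epsilon_2$, the first term outweighs it once $\eta$ is small. ∎

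**Proof of Theorem 3.6.** Let $V(s)=-u(e^s)$. If $u(t)=u(t')$ for some $t<t'$, then the constant runtimes $t_X=t'$ and $t_Y=t$ violate the hypothesis. So $V$ is strictly increasing, and its Lebesgue–Stieltjes measure $\mu$ gives positive mass to every open interval.

We claim that for each $\ell>0$, the function $h(s)=V(s+\ell)-V(s)$ is almost everywhere constant. This suffices: the right-continuous version of $V$ then has constant increments everywhere, so $\mu$ is translation invariant and $V$ is affine.

Suppose the claim fails for some $\ell$, and let $q=1-e^{-\ell}$. Choose bounded sets $S_1,S_2$ of positive measure such that $h$ has a larger average on $S_2$ than on $S_1$. For small $\tau>0$, the function $\psi=\mathbf 1_{S_2}/|S_2|-(1+\tau)\mathbf 1_{S_1}/|S_1|$ satisfies
$$\int\psi<0,\qquad\beta:=\int\psi h>0 .$$
Let $J$ be a compact interval containing all points within distance $b$ of the support of $\psi$.

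Take the population of Lemma A.3 and add $\theta\psi$ to its slow density; call the result $\nu$. We choose $\theta>0$ small and then $\eta$ small. In particular, the densities are nonnegative, $C\eta^2\le1/2$, and both factors $\omega$ equal $1$ within distance $b$ of $J$.

*No schedule gains.* For $r\notin J$ we still have $\Phi_\nu(r,\epsilon)\le0$. For $r\in J$, the unperturbed part of $\Phi_\nu$ is at most $(1-C\eta^2)\varphi_q(\epsilon)$, because $D_\epsilon(z_q)\le0$. Hence
$$\Phi_\nu(r,\epsilon)\le\tfrac12\varphi_q(\epsilon)+\theta\,\Psi(r,\epsilon),\qquad\Psi(r,\epsilon)=-\int_{r+D_\epsilon(z_q)}^r\psi(s)\,ds .$$
Let $K$ bound both $|\Psi|$ and its Lipschitz constant in $\epsilon$. Since $D_q(z_q)=-\ell$, Fubini's theorem gives $\int_J\Psi(r,q)\,d\mu(r)=-\beta$.

For any schedule, $\epsilon(r)$ is 1-Lipschitz, as its derivative is $a'(e^r)-\epsilon(r)$ almost everywhere. Let $\Gamma=\int_J\Phi_\nu(r,\epsilon(r))\,d\mu(r)$ and $\epsilon_1=1/c_q$. By continuity, one of three cases applies.

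1. If $\epsilon(r)\le\epsilon_1$ throughout $J$, then the integrand is nonpositive.

2. If $\epsilon(r)\ge\epsilon_1$ throughout $J$, then the integrand is at most $\theta\Psi(r,q)+\theta K|\epsilon-q|-\frac k2(\epsilon-q)^2$. So
$$\Gamma\le-\theta\beta+\theta^2K^2\mu(J)/(2k).$$

3. Otherwise $\epsilon(r)=\epsilon_1$ somewhere in $J$. Let $\lambda=\frac12\min\{\epsilon_1,q-\epsilon_1\}$. On a subinterval of $J$ of length $\lambda$ we have $|\epsilon(r)-\epsilon_1|\le\lambda$, and so $\varphi_q(\epsilon(r))\le-k'$ for a constant $k'>0$. All such subintervals have $\mu$-measure at least some $\mu_0>0$, because each contains a cell of a fixed fine partition of $J$. So
$$\Gamma\le-k'\mu_0/2+\theta K\mu(J).$$

These constants depend neither on $\eta$ nor on the schedule. For small $\theta$ we thus have $\Gamma\le0$ in every case.

*Too many instances are fast.* The total masses satisfy
$$(1-q)\,\nu(\text{fast})-q\,\nu(\text{slow})=-q\theta\int\psi-q(1-q)C\eta\int\omega .$$
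This is positive for small $\eta$, so the fast fraction exceeds $q$. Apply Lemma A.1 with $L$ large enough that $J\subset[-L+b,L-b]$. Since $\nu$ is finite, the removed and added masses tend to zero as $L\to\infty$. So for large $L$, the population $\nu'$ still has a fast fraction $q'>q$.

Under $\nu'/|\nu'|$, every schedule $S$ has a continuous runtime distribution with compact support in $(0,\infty)$. Integration by parts and (2) give
$$\mathbb E[u(t_S)]-\mathbb E[u(t_X)]=\frac1{|\nu'|}\int\Phi_{\nu'}(r,\epsilon(r))\,d\mu(r)\le\frac{\Gamma}{|\nu'|}\le0 .$$
So $X$ is optimal. But for $c$ slightly below $c_q$ we have $\Pr(t_X>c\,t_Y)=q'>\rho(c)$, contradicting the hypothesis. ∎

### A.5. Sampling

**Proof of Theorem 4.1.** After an update, the capped runtime on each instance is at most
$$(1+y)\min\{t_w,\kappa\}/\max\{1,yZ_i\}.$$
Here we use that $yZ_i>1$ implies $t_i<\kappa$. So each update lowers $\hat{\mathbb E}[\ln\min\{t_w,\kappa\}]$ by more than $\gamma/(2n)$. This potential is never below $\hat{\mathbb E}[\ln\min\{t_1,\dots,t_n,\kappa\}]$, and it starts within $\ln n$ of that value. The bound on the number of updates follows.

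At termination, for every $i$ and every real $y\in[0,1]$,
$$\hat{\mathbb E}[\ln^+(yZ_i)]\le y+\gamma/(2n).\tag{7}$$
Indeed, let $T$ be the set of sampled instances with $yZ_i>1$, which we may assume nonempty. The function $y'\mapsto\frac1m\sum_T\ln(y'Z_i)-y'$ is maximized at $y'=|T|/m$, where the stopping condition bounds it by $\gamma/(2n)$.

The theorem is trivial for $c<e$, so let $c\ge e$. If $\min\{t_w,\kappa\}>c\,t_{w'}$, then $w'_jZ_j>c$ for some $j$. Setting $y_j=ew'_j/c$, this means $\ln^+(y_jZ_j)>1$. Summing (7) over $j$ shows that the event has empirical probability at most $e/c+\gamma/2$.

It remains to pass to $\mathcal I$. Replacing each $t_i$ by $\min\{t_i,\kappa\}$ does not change the event. With $v=w'/c$, it says that some $j$ has $v_j\kappa>t_j$ and $v_jt_i>w_it_j$ for all $i$. For a fixed instance, these are $n^2+n$ linear inequalities in the $2n$ parameters $(w,v)$. Counting the faces of a hyperplane arrangement, the events induce at most $(O(dn^2))^{2n}$ subsets of any $d$ instances. Their VC dimension is therefore $O(n\log n)$.

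For a class of VC dimension $d$, a sample of size $O((d+\log(1/\delta))/\gamma^2)$ estimates all probabilities to within $\gamma/2$, with probability at least $1-\delta$ (Anthony & Bartlett, 1999, Chapter 4). This completes the proof. ∎

### A.6. Other Scoring Functions

**Proof of Theorem 5.1.** Suppose $0<k\le u(t)-u(rt)\le K$ for all $t$, and let $A$ be best. Switching to $A\oplus_{1/2}B$ loses at most $K\lceil\log_r2\rceil$ on any instance. For $c\ge2r$, it gains at least $k\lfloor\log_r(c/2)\rfloor$ wherever $t_A>c\,t_B$. Hence $R_\succeq(c)=O(1/\log c)$.

Conversely, suppose $R_\succeq(c)<1-\eta$ for some $c>1$ and $\eta\in(0,1)$. Fix any $t,t'>0$. Let $(t_X,t_Y)$ equal $(t,2t)$ with probability $\eta$ and $(2ct',t')$ otherwise. Then $X$ is not best in $\mathcal D(X,Y)$, so some portfolio has higher expected utility. That portfolio must give $Y$ a share above $1/(2c)$.

Its runtime is therefore at least $r_0t$ on the first instance, where $r_0=1+1/(2c)$, and at least $t'$ on the second. It follows that
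$$u(t')-u(2ct')>\eta\,\big(u(t)-u(r_0t)\big)\qquad\text{for all }t,t' .$$
So $u$ is not constant, and $\beta=\sup_t\big(u(t)-u(r_0t)\big)$ is finite and positive. With $r=2c$, we obtain
$$\eta\beta\le u(t')-u(rt')\le\lceil\log_{r_0}r\rceil\,\beta\qquad\text{for all }t'.\qquad∎$$

**Proof of Theorem 5.2.** Let $\kappa$ be the PAR captime, or any positive number in the case of average runtime. Choose an integer $m>4c/\eta$, and choose $\tau>0$ with $2c\tau2^m\le\kappa/2$.

One heavy instance has probability $\eta$, with $t_X=\kappa/2$ and $t_Y=\kappa$. For $j=1,\dots,m$, light instance $j$ has probability $(1-\eta)/m$, with $t_Y=\tau2^j$ and $t_X=2c\tau2^j$. Thus $\Pr(t_X>c\,t_Y)=1-\eta$.

Consider a schedule that gives $Y$ a total of $a\le\kappa/2$ seconds by time $\kappa/2$. It finishes the heavy instance no earlier than $\kappa/2+a$. Compared with $X$, this adds at least $\eta a$ to either score.

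The schedule can improve on $X$ for light instance $j$ only if $\tau2^j\le a$. The total saving is therefore at most
$$\frac1m\sum_{j:\ \tau2^j\le a}2c\tau2^j\le\frac{4ca}{m}\le\eta a .$$
So no schedule scores better than $X$. ∎
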